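\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,mdframed,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\surroundwithmdframed{theorem}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bsigma}{\boldsymbol{\sigma}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\barx}{\overline{\mathbf{x}}}
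\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inp}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}

\title{Unclipped Adam with model exponential moving average:\\
sharp rates for nonconvex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahn and Cutkosky showed that a clipped form of Adam, combined with a model exponential moving average (EMA), finds stationary points of nonsmooth nonconvex objectives at the optimal rate $T^{-2/7}$. For Adam itself, the best known rate is $T^{-2/13}$. In this work, we determine the rate of Adam with model EMA in the same setting, with bias correction and without clipping. The answer depends on the constant $\nu$ in Adam's denominator. For every fixed $\nu>0$, Adam attains the optimal rate $T^{-2/7}$, and a suitable $\nu$ retains the coordinate-wise advantage of the clipped method. When $\nu$ is allowed to be very small, the best-tuned error has order $\min\{\nu^{-1/7}T^{-2/7},T^{-2/9}\}$, with matching upper and lower bounds. We also improve the known rates under heavy-tailed noise, and show that the exponent $2/13$ is sharp when $\beta_1=\beta_2$ and $\nu$ is small.
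\end{abstract}

\section{Introduction}

To minimize a loss $F:\R^d\to\R$, {\bf Adam}~\cite{kb} keeps bias-corrected moving averages $\bmm_t$ and $\bv_t$ of the stochastic gradients and of their squares, with discount factors $\beta_1$ and $\beta_2$. It then takes the step
\[
\bx_{t+1}=\bx_t-\eta_t\,\frac{\bmm_t}{\sqrt{\bv_t}+\nu}\,.
\]
We call $\nu>0$ the \emph{stabilizer}; it is the ``epsilon'' of standard implementations. Adam is often paired with the {\bf model EMA}, which reports a moving average of the iterates.

Ahn and Cutkosky~\cite{ac} gave a theoretical account of this pairing. They proved that, with a randomly scaled learning rate, it reaches the optimal rate $T^{-2/7}$ for Lipschitz nonconvex losses. Their algorithm, however, clips each update, omits the bias correction, and requires $\beta_2=\beta_1^2$. They asked what happens for the original update, and what roles $\beta_1$ and $\beta_2$ play. Liu~\cite{liu} recently proved the rate $T^{-2/13}$ for the original update, again with random scaling, and left open whether it can match the clipped method.

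In this work, we answer this question with matching upper and lower bounds.

\begin{theorem}[Informal]
Consider unmodified Adam with model EMA and a randomly scaled learning rate, under noise of bounded variance.
\begin{enumerate}
\item For every fixed $\nu>0$, it converges at the optimal rate $T^{-2/7}$. For suitable $\nu$, its complexity has the same leading term as that of the clipped method, both in the Euclidean setting (Section~\ref{sec:global}) and in the coordinate-wise setting (Section~\ref{sec:coord}).
\item Uniformly over $\exp(-T^{1/10})\le\nu\le1$, its worst-case error under the best choice of learning rate, $\beta_1$ and $\beta_2$ is $\Theta(\min\{\nu^{-1/7}T^{-2/7},\,T^{-2/9}\})$ (Section~\ref{sec:lower}).
\item Under the constraints $\beta_1=\beta_2$ and $\nu\le T^{-1/2}$, the best possible error is $T^{-2/13}$, up to a logarithmic factor.
\end{enumerate}
\end{theorem}

The upper bounds extend to heavy-tailed noise. For weakly convex losses, they hold without the random scaling once the learning rate is small enough.

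Our analysis works with the quantity $\sum_i\bmm_t[i]^2/(\sqrt{\bv_t[i]}+\nu)$, which acts as a kinetic energy. The previous analyses of the unclipped update bound each step by its largest possible length. We show that the decrease of the loss pays for the kinetic energy, so that the steps are much shorter on average. This average bound takes over the role of clipping.

\subsection{Related work}

The online-to-nonconvex conversion is due to Cutkosky, Mehta and Orabona~\cite{cmo}. Zhang and Cutkosky~\cite{zc} introduced the stationarity measure used here, the exponential scaling of the steps, and the bound on the spread of the iterates around their EMA. We use all three. They control the step lengths by adding a quadratic regularizer to the online losses; our energy inequality finds a term with the same effect inside Adam. The view of Adam as a discounted online learner comes from~\cite{azkd,ac}.

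The closest results are the following. Xie et al.~\cite{xie} obtain the optimal rate for more general $(\beta_1,\beta_2)$ when the stochastic gradients are bounded, using either clipping or an additional damping term. Liu~\cite{liu} analyzes the original coordinate-wise update, and Pang~\cite{pang} analyzes a version with a scalar second moment. When the noise has a finite $p$-th moment with $p>4/3$, both obtain the complexity $\eps^{-5p/(3p-4)-3/2}$, which is $\eps^{-13/2}$ for $p=2$. With clipping, Pang obtains $\eps^{-p/(p-1)-3/2}$ for all $p\in(1,2]$.

For smooth losses, Adam has been studied extensively; see, \emph{e.g.}, \cite{defossez,zhang22}. The stabilizer is used to bound the denominator from below in~\cite{zaheer,li}, and Kim and Fan~\cite{kim} study its choice under heavy tails. See also~\cite{sharp} for sharp heavy-tailed rates under the classical parameter schedule. Random scaling was removed from the online-to-nonconvex conversion for weakly convex losses in~\cite{ji}.

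Several of our tools have classical origins. Energy arguments are standard for the heavy-ball method of Polyak~\cite{polyak}, and our telescoping estimates adapt those for AdaGrad and Adam~\cite{duchi,defossez}. One of our hard instances uses the rare large gradients of Reddi, Kale and Kumar~\cite{reddi}. Another is a discrete version, with momentum, of the noise-driven ratchet of B\"uttiker~\cite{buttiker} and Landauer~\cite{landauer}.

\section{Setting for nonconvex and nonsmooth optimization}

We write $\norm{\cdot}$ for the $L_2$ norm, and $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. The loss $F$ is differentiable, and $\Delta:=F(\bx_1)-\inf F<\infty$. A query at $\bx$ returns a vector $\bg$ with $\E\bg=\nabla F(\bx)$, using fresh randomness. We consider the two settings of~\cite{ac}, and allow heavy tails in the second.

\begin{assumption}[Euclidean]\label{as:global}
For all $\bx$, $\norm{\nabla F(\bx)}\le G$ and $\E\norm{\bg-\nabla F(\bx)}^2\le\sigma^2$.
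\end{assumption}

\begin{assumption}[Coordinate-wise]\label{as:coord}
For some $p\in(1,2]$ and all $\bx$ and $i$, $|\partial_iF(\bx)|\le G_i$ and $\E|\bg[i]-\partial_iF(\bx)|^p\le\sigma_i^p$. We write $\bG=(G_i)_i$ and $\bsigma=(\sigma_i)_i$.
\end{assumption}

\begin{definition}[Stationarity measure~\cite{zc,ac}]
For $\lambda>0$ and $j\in\{1,2\}$, let
\[
\norm{\nabla F(\bx)}^{[\lambda]}_j:=\inf_{\by:\ \E\by=\bx}\Big\{\norm{\E\nabla F(\by)}_j+\lambda\,\E\norm{\by-\bx}^2\Big\},
\]
where the infimum ranges over random vectors $\by$.
\end{definition}

To state Adam compactly, let
\[
a=1-\beta_1,\qquad b=1-\beta_2,\qquad a_t=\frac{a}{1-\beta_1^t},\qquad b_t=\frac{b}{1-\beta_2^t}.
\]
With these weights, the recursions in Algorithm~\ref{alg} produce exactly the bias-corrected moments of~\cite{kb}.

\begin{algorithm}[H]
\caption{Adam with model EMA (operations are coordinate-wise)}\label{alg}
\begin{algorithmic}
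\STATE {\bf Input:} $\bx_1$, $T$, $\eta>0$, $\nu>0$, and $\beta_1,\beta_2\in[0,1)$. Set $\bmm_0=\bv_0=\br_0=\barx_0=\mathbf 0$.
\FOR{$t=1,\dots,T$}
\STATE Query $\bg_t$ at $\bx_t$
\STATE $\bmm_t=(1-a_t)\bmm_{t-1}+a_t\bg_t$ \ and \ $\bv_t=(1-b_t)\bv_{t-1}+b_t\bg_t^2$
\STATE $\bh_t=\sqrt{\bv_t}+\nu$ \ and \ $\br_t=\bmm_t/\bh_t$
\STATE $\bx_{t+1}=\bx_t-\alpha_t\eta\,\br_t$
\STATE $\barx_t=(1-a_t)\barx_{t-1}+a_t\bx_t$
\ENDFOR
\STATE {\bf Output:} $\barx_\tau$, with $\tau$ independent and uniform on $\{1,\dots,T\}$
\end{algorithmic}
\end{algorithm}

All our upper bounds hold under either of the following choices of $\alpha_t$.
\begin{itemize}
\item {\bf Random scaling.} The $\alpha_t$ are i.i.d.\ exponential with mean $1$, as in~\cite{zc,ac,liu}.
\item {\bf Constant learning rate.} $\alpha_t\equiv1$, provided that $F+\frac\rho2\norm{\cdot}^2$ is convex for some $\rho\ge0$ with $8\rho\eta\le\nu$.
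\end{itemize}

Let $\pi_{t,s}=a_t\beta_1^{t-s}$ for $1\le s\le t$. These weights sum to one, and $\bmm_t=\sum_s\pi_{t,s}\bg_s$ and $\barx_t=\sum_s\pi_{t,s}\bx_s$. Since $1/a_t=\sum_{k=0}^{t-1}\beta_1^k$, the sequence $a_t$ is nonincreasing and
\begin{equation}\label{eq:weights}
\max\{a,1/t\}\le a_t=a+a_t\beta_1^t\le a+1/t,
\qquad \frac{1-a_t}{a_t}=\frac{\beta_1}{a_{t-1}}\quad(t\ge2).
\end{equation}
The same relations hold for $b_t$. In particular, $\sum_{t\le T}a_t\le2aT$ whenever $aT\ge\log(eT)$.

\section{Energy-to-nonconvex conversion}

We begin with a deterministic inequality for a single coordinate, written in plain letters. Define
\[
\omega_1=1,\qquad \omega_t=1-\sqrt{1-b_t}\,\frac{h_{t-1}}{h_t}\in[0,1]\quad(t\ge2).
\]
This number is small unless $g_t$ changes the denominator substantially.

\begin{lemma}[Energy inequality]\label{lem:energy}
Let $\frac12\le\beta_1<1$ and $\beta_1^2\le\beta_2<1$. For every real sequence $g_1,\dots,g_T$,
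\[
\sum_{t=1}^T\frac{m_t^2}{h_t}\le4\sum_{t=2}^T(1-\omega_t)g_tr_{t-1}+6\sum_{t=1}^T\frac{a_tg_t^2}{h_t}.
\]
\end{lemma}

Under random scaling, $\eta\,\E\inp{\bg_t}{\br_{t-1}}$ is the expected decrease of the loss in one step. Hence Lemma~\ref{lem:energy} controls the first of the two averages
\[
K:=\E\sum_{i=1}^d\frac{\bmm_\tau[i]^2}{\bh_\tau[i]},\qquad R^2:=\E\norm{\br_\tau}^2 .
\]
It also controls the second, because $\bh_t[i]\ge\nu$ implies
\begin{equation}\label{eq:RK}
R^2\le K/\nu .
\end{equation}

\begin{lemma}[Energy-to-nonconvex conversion]\label{lem:conv}
Suppose that Assumption~\ref{as:global} or~\ref{as:coord} holds, and let $\beta_1,\beta_2$ be as in Lemma~\ref{lem:energy}. Put $\bxi_t=\sum_s\pi_{t,s}(\bg_s-\nabla F(\bx_s))$. Then, for $j\in\{1,2\}$,
\begin{align}
K&\lesssim\frac{\Delta}{\eta T}+\sum_{i=1}^d\E\left[\omega_\tau[i]\,\big|\bg_\tau[i]\,\br_{\tau-1}[i]\big|+\frac{a_\tau\bg_\tau[i]^2}{\bh_\tau[i]}\right],\label{eq:K}\\
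\E\norm{\nabla F(\barx_\tau)}_j^{[\lambda]}&\le\E\norm{\bmm_\tau}_j+\E\norm{\bxi_\tau}_j+\frac{4\lambda\eta^2R^2}{a^2}.\label{eq:conv}
\end{align}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:conv}. A bound on $K$ will be used twice in~\eqref{eq:conv}: it bounds the first term by Cauchy--Schwarz, and the last term by~\eqref{eq:RK}.

\section{Unclipped Adam attains the optimal complexity}\label{sec:global}

We first treat the simplest case, in which the stabilizer is large.

\begin{theorem}\label{thm:global}
Suppose that Assumption~\ref{as:global} holds. Let $S=G+\sigma$, $\lambda>0$, $0<\eps\le S/2$ and $\nu\ge S$. Choose
\[
\beta_1=1-\frac{\eps^2}{S^2},\qquad\text{any }\beta_2\in[\beta_1^2,1),\qquad\eta=\frac{a\nu}{\sqrt{\lambda\eps}}.
\]
If $T\ge\Delta S^2\lambda^{1/2}\eps^{-7/2}$ and $aT\ge\log(eT)$, then $\E\norm{\nabla F(\barx_\tau)}_2^{[\lambda]}\lesssim\eps$.
\end{theorem}

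See Appendix~\ref{app:global} for the proof. The leading term is dimension-free. It matches the lower bound $\Omega((G+\sigma)^2\Delta\lambda^{1/2}\eps^{-7/2})$, valid for $\lambda\le G^4\Delta^{-2}\eps^{-1}$~\cite[Corollary 5.1]{zc}.

By~\cite[Lemma 2.3]{zc}, the bound $\norm{\nabla F(\bx)}^{[H/2]}_2\le\eps$ implies $\norm{\nabla F(\bx)}\le2\eps$ when the Hessian is $H$-Lipschitz. Smooth losses are weakly convex, and $\eta/\nu\to0$ as $\eps\to0$. Thus, for smooth losses with a Lipschitz Hessian, Theorem~\ref{thm:global} gives the complexity $O(\eps^{-7/2})$ for Adam with model EMA and a \emph{constant} learning rate.

A stabilizer as large as $G+\sigma$ suppresses most of Adam's adaptivity. We therefore turn to smaller values.

\section{Coordinate-wise adaptivity without clipping}\label{sec:coord}

Under Assumption~\ref{as:coord}, define
\[
\bS=b^{\frac12-\frac1p}(\bG+\bsigma),\qquad S=\norm{\bS}_1,\qquad\Lambda=\log\big(eT(1+2S/\nu)\big).
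\]
For $p=2$, we simply have $\bS=\bG+\bsigma$.

\subsection{Nonconvex optimization guarantees of Adam}

\begin{theorem}\label{thm:coord}
Suppose that Assumption~\ref{as:coord} holds. Let $\lambda,\eta,\nu>0$, $\frac12\le\beta_1\le\beta_2<1$ and $bT\ge\Lambda$. Then
\[
\E\norm{\nabla F(\barx_\tau)}_1^{[\lambda]}\lesssim\sqrt{(S+d\nu)\overline K}+\frac{\lambda\eta^2}{a^2}\min\Big\{\frac{\overline K}{\nu},\,d\Big\},
\]
where
\[
\overline K=\frac{\Delta}{\eta T}+aS+\min\Big\{\frac{b\norm{\bS}^2}{\nu},\,\sqrt b\,S\Big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:coord}. As a first consequence, take $p=2$ and any fixed $\nu>0$. The choices $a=T^{-4/7}$, $\eta=T^{-3/7}$ and $b\in[\Lambda/T,a]$ give the error $O(T^{-2/7})$, with a constant that depends on $\nu$ and on the problem. This includes $\beta_1=\beta_2$. The next result tunes the dependence on all parameters.

\begin{corollary}[Iteration complexity]\label{cor:coord}
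Suppose that Assumption~\ref{as:coord} holds, $0<\eps\le S/2$ and $0<\nu\le S/d$. Let
\[
\kappa=\min\Big\{\sqrt{\frac{S}{d\nu}},\,\frac S\eps\Big\},\qquad
a=\frac{\eps^2}{S^2},\qquad
b\le\max\Big\{a^2,\,\frac{a\nu S}{\norm{\bS}^2}\Big\},\qquad
\eta=\frac1\kappa\sqrt{\frac{a\eps}{\lambda d}}.
\]
Then $\E\norm{\nabla F(\barx_\tau)}_1^{[\lambda]}\lesssim\eps$ as soon as
\begin{equation}\label{eq:complexity}
T\ge\max\Big\{\kappa\cdot\frac{S^2\Delta\sqrt{d\lambda}}{\eps^{7/2}},\ \frac\Lambda b\Big\}.
\end{equation}
\end{corollary}

\begin{proof}
We have $b\le a\le\frac14$, because $\nu S\le S^2/d\le\norm{\bS}^2$. Each of the three terms of $\overline K$ is at most $aS$. Hence $(S+d\nu)\overline K\le6\eps^2$ and $\min\{\overline K/\nu,d\}\le3ad\kappa^2$. Now apply Theorem~\ref{thm:coord}.
\end{proof}

\subsection{Comparison with previous guarantees}

Let $p=2$, and take the largest permitted $b$. Then $1/b\le d\kappa S^3/\eps^3$, so the second term of~\eqref{eq:complexity} has a smaller power of $1/\eps$ than the first. There are two regimes of interest.

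\begin{itemize}
\item {\bf Stabilizer at the average coordinate scale.} For $\nu=S/d$, we have $\kappa=1$. The leading term is then $\norm{\bG+\bsigma}_1^2\Delta\sqrt{d\lambda}\,\eps^{-7/2}$, which is that of clipped Adam~\cite{ac}. Converting the Euclidean guarantee to the $L_1$ norm would give $d\norm{\bG+\bsigma}_2^2$ in place of $\norm{\bG+\bsigma}_1^2$. The gain of up to a factor $d$ for heterogeneous coordinates therefore survives without clipping.
\item {\bf Very small stabilizer.} We always have $\kappa\le S/\eps$, so the leading term is at most $S^3\Delta\sqrt{d\lambda}\,\eps^{-9/2}$. The stabilizer then enters only through the logarithm $\Lambda$. The previous bound was $S^5\Delta\sqrt{d\lambda}\,\eps^{-13/2}$~\cite{liu}.
\end{itemize}

Both regimes extend to heavy tails. Below, $\widetilde O$ hides logarithms, including $\log(1/\nu)$.

\begin{corollary}[Heavy-tailed noise]\label{cor:heavy}
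Under Assumption~\ref{as:coord}, let $\Sigma=\norm{\bG+\bsigma}_1$, $\vartheta=\Sigma^2/(d\norm{\bG+\bsigma}^2)\in[1/d,1]$, $q=p/(p-1)$ and $\eps\le\Sigma/2$. Adam can be tuned to reach $\E\norm{\nabla F(\barx_\tau)}_1^{[\lambda]}\lesssim\eps$ within the following numbers of iterations.
\begin{enumerate}
\item[(a)] For every $p\in(1,2]$, with a tuned stabilizer:
\[
O\big(\vartheta^{1-q/2}(\Sigma/\eps)^{q}\,\Delta\sqrt{d\lambda}\,\eps^{-3/2}\big)+\widetilde O\big(\vartheta^{-q/2}(\Sigma/\eps)^q\big).
\]
\item[(b)] For $p\in(4/3,2]$, with any given $\nu\in(0,\Sigma/d]$:
\[
O\big((\Sigma/\eps)^{\frac{3p}{3p-4}}\,\Delta\sqrt{d\lambda}\,\eps^{-3/2}\big)+\widetilde O\big((\Sigma/\eps)^{\frac{4p}{3p-4}}\big).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In Corollary~\ref{cor:coord}, we have $S\ge\Sigma$ and $a=(\eps/\Sigma)^2b^{2/p-1}$. The first term of~\eqref{eq:complexity} equals $(\kappa/a)\Delta\sqrt{d\lambda}\,\eps^{-3/2}$. For (a), take $b=(\sqrt\vartheta\,\eps/\Sigma)^q$ and $\nu=S/d$. Then $b=\vartheta a=a\nu S/\norm{\bS}^2$ and $\kappa=1$. For (b), take $b=(\eps/\Sigma)^{4p/(3p-4)}$. Then $b=a^2$ and $\kappa\le a^{-1/2}$.
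\end{proof}

Part (a) has the exponent of $\eps$ that Pang~\cite{pang} obtains with clipping. It also covers $p\le4/3$, where~\cite{liu,pang} give no rate for the unclipped update. Part (b) improves their exponent for every $p>4/3$.

\section{Matching lower bounds for Adam with model EMA}\label{sec:lower}

We now show that the factor $\kappa$ cannot be avoided. Consider all instances in dimension $d=3$ that satisfy Assumption~\ref{as:coord} with $p=2$, $G_i=\sigma_i=1$ and $\Delta\le1$. For Algorithm~\ref{alg} with random scaling, let
\[
\Err=\Err(T,\eta,\beta_1,\beta_2,\nu):=\sup_{\text{instances}}\E\norm{\nabla F(\barx_\tau)}_1^{[1]}.
\]

\begin{theorem}\label{thm:lower}
For all $T\ge2$, $\eta>0$, $\beta_1,\beta_2\in[0,1)$ and $\nu\in(0,1]$,
\[
\Err\gtrsim\min\big\{\nu^{-1/7}T^{-2/7},\,T^{-2/9}\big\}.
\]
If in addition $\beta_1=\beta_2$ and $\nu\le T^{-1/2}$, then $\Err\gtrsim(T\log T)^{-2/13}$.
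\end{theorem}

The theorem follows from four constructions. Each rules out a range of hyperparameters.

\begin{lemma}[Hard instances]\label{lem:hard}
In the setting of Theorem~\ref{thm:lower}, let $W=\min\{T,1/a\}$. There is an absolute constant $C$ for which the following hold.
\begin{enumerate}
\item[(I)] If $\eta\le1$, then $\Err\gtrsim\min\{1,(\eta T)^{-1/2}\}$.
\item[(II)] If $aT\ge C$, then $\Err\gtrsim\sqrt a$.
\item[(III)] If $W\ge C$ and $T\le W^3$, then $\Err\gtrsim\min\{1,\ \eta^2W^2,\ \eta W^2/(\nu T)\}$.
\item[(IV)] If $\beta_1=\beta_2$, $\nu\le T^{-1/2}$ and $aT\ge C\log T$, then $\Err\gtrsim(a/\log T)^{1/4}$.
\end{enumerate}
\end{lemma}

In (I), Adam is too slow to descend a shallow noisy slope. In (II), position-dependent noise pushes it uphill unless the momentum is strong. In (III), very small gradients drive it quickly along a helix, and its EMA falls inside the helix, where the loss is steep. In (IV), it forgets rare large gradients and climbs as a result. See Appendix~\ref{app:lower} for the proofs.

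\begin{corollary}[The rate of Adam with model EMA]
For all sufficiently large $T$ and all $\nu\in[\exp(-T^{1/10}),1]$,
\[
\inf_{\eta,\beta_1,\beta_2}\Err=\Theta\big(\min\{\nu^{-1/7}T^{-2/7},\,T^{-2/9}\}\big).
\]
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, apply Corollary~\ref{cor:coord} with $\eps$ equal to a large constant times the displayed minimum, and with the largest permitted $b$. Then $bT\gtrsim\eps^2\max\{\eps^2,\nu\}T\gtrsim T^{1/9}$, which exceeds $\Lambda$ for large $T$.
\end{proof}

Clipped Adam has error $O(T^{-2/7})$ on these instances with no stabilizer~\cite{ac}. Hence clipping gives a polynomial speed-up when $\nu$ is polynomially small in $T$.

Each construction bounds the expected error at every time $t\in[T/2,T]$. For large $T$, Theorem~\ref{thm:lower} therefore also applies to the last EMA iterate and to the output distribution of~\cite{liu}. In particular, Liu's rate for $\beta_1=\beta_2$ is sharp for small $\nu$, up to a logarithmic factor.

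\section{Discussion}

The upper and lower bounds assign a role to each of Adam's parameters.

\begin{itemize}
\item {\bf The stabilizer.} It converts a bound on the energy into a bound on the step lengths. At the average coordinate scale, it fully replaces clipping in the leading term.
\item {\bf Momentum.} By Lemma~\ref{lem:hard}(II), accuracy $\eps$ requires $1-\beta_1\lesssim\max\{\eps^2,1/T\}$, whatever the learning rate and $\beta_2$ are.
\item {\bf The second discount factor.} For small $\nu$, the choice $1-\beta_2=(1-\beta_1)^2$ is polynomially better in the worst case than $\beta_1=\beta_2$. The default pair $(0.9,0.999)$ satisfies $1-\beta_2\le(1-\beta_1)^2$.
\end{itemize}

Some questions remain open. Our upper bounds require $\nu>0$, whereas the slower rate of~\cite{liu} also covers $\nu=0$. For losses that are not weakly convex, we still use random scaling. Finally, our lower bounds concern bounded variance, a fixed base learning rate, and the EMA with discount factor $\beta_1$ used in~\cite{ac,liu}. They do not exclude a better rate for small $\nu$ under another schedule or another output rule.

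\appendix

\section{Proof of the energy-to-nonconvex conversion}\label{app:conv}

\subsection{Proof of Lemma~\ref{lem:energy}}

Let $M_t=m_t/a_t$, $w_t=a_t/h_t$ and $P_t=w_tM_t^2$. Then $r_t=w_tM_t$ and $a_tP_t=m_t^2/h_t$. For $t\ge2$, \eqref{eq:weights} gives
\[
M_t=\beta_1M_{t-1}+g_t,\qquad(1-\omega_t)w_{t-1}=\beta_1c_tw_t,\qquad\text{where }c_t:=\frac{\sqrt{1-b_t}}{1-a_t}.
\]
Expanding $M_t^2$ and using $1-\omega_t\le1$, we obtain
\begin{equation}\label{eq:onestep}
2(1-\omega_t)g_tr_{t-1}=\frac{(1-\omega_t)w_{t-1}}{\beta_1}\big(M_t^2-\beta_1^2M_{t-1}^2-g_t^2\big)\ge c_tP_t-\beta_1P_{t-1}-c_tw_tg_t^2 .
\end{equation}

We next bound $c_t$ on both sides. First, $c_t\le1/(1-a_2)=1+1/\beta_1\le3$. Second, $1-b_t$ increases with $\beta_2$, so comparison with $\beta_2=\beta_1^2$ yields
\begin{equation}\label{eq:bt}
1-b_t\ge(1-a_t)\,\beta_1\frac{1+\beta_1^{t-1}}{1+\beta_1^t}\ge(1-a_t)(1-a).
\end{equation}
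Consequently,
\[
c_t\ge\sqrt{\frac{1-a}{1-a_t}}\ge1+\frac12\log\frac{1-a}{1-a_t}\ge1+\frac{a_t-a}2\ge\beta_1+\frac{a_t}2 .
\]
The right side of~\eqref{eq:onestep} is thus at least $\beta_1(P_t-P_{t-1})+\frac12m_t^2/h_t-3w_tg_t^2$. Sum over $2\le t\le T$, and use $P_T\ge0$ and $P_1=m_1^2/h_1=w_1g_1^2$. \qed

\subsection{Proof of Lemma~\ref{lem:conv}}

Since $\beta_2>0$, each $\br_t$ is bounded by a deterministic constant. All expectations below, including $K$, are therefore finite.

\paragraph{The energy bound.}
For an exponential variable $\alpha$ with mean $1$ and a differentiable Lipschitz function $\varphi$, integration by parts gives the identity used in~\cite[Lemma 3.1]{zc}:
\begin{equation}\label{eq:exp}
\E\varphi(\alpha)-\varphi(0)=\E\varphi'(\alpha).
\end{equation}
Under random scaling, it implies $\eta\,\E\inp{\bg_t}{\br_{t-1}}=\E[F(\bx_{t-1})-F(\bx_t)]$. Under a constant learning rate, weak convexity implies
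\[
\eta\inp{\nabla F(\bx_t)}{\br_{t-1}}\le F(\bx_{t-1})-F(\bx_t)+\tfrac12\rho\eta^2\norm{\br_{t-1}}^2,
\]
and $\frac12\rho\eta R^2\le K/16$ by~\eqref{eq:RK}. In both cases,
\[
\frac1T\sum_{t=2}^T\E\inp{\bg_t}{\br_{t-1}}\le\frac\Delta{\eta T}+\frac K{16}.
\]
Sum Lemma~\ref{lem:energy} over the coordinates, take expectations, divide by $T$, and move $K/4$ to the left. This proves~\eqref{eq:K}.

\paragraph{The stationarity bound.}
Let $\by=\bx_s$ with probability $\pi_{t,s}$. Its mean is $\barx_t$, and its mean gradient is $\bmm_t-\bxi_t$. It remains to bound its variance, which we do along the lines of~\cite[Lemma 3.2]{zc}.

Let $N$ be geometric, with $\P(N=k)=a\beta_1^k$ for $k\ge0$. Under $\pi_{t,\cdot}$, the lag $t-s$ is distributed as $N$ conditioned on $N<t$, so it is stochastically dominated by $N$. By Cauchy--Schwarz,
\begin{align*}
\sum_s\pi_{t,s}\norm{\bx_s-\barx_t}^2\le\sum_s\pi_{t,s}\norm{\bx_s-\bx_t}^2
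&\le\sum_s\pi_{t,s}(t-s)\sum_{l=s}^{t-1}\norm{\bx_{l+1}-\bx_l}^2\\
&\le\sum_{l<t}\norm{\bx_{l+1}-\bx_l}^2\,\E\big[N\mathbf 1\{N\ge t-l\}\big].
\end{align*}
After summing over $t$, each squared step has coefficient at most $\E N^2\le2/a^2$. Since $\E\alpha_l^2\le2$, the average expected variance is at most $4\eta^2R^2/a^2$. \qed

\section{Proof of the upper bounds}

\subsection{Proof of Theorem~\ref{thm:global}}\label{app:global}

We have $\E a_\tau\le2a$, and $b_t\le2a_t$ by~\eqref{eq:bt}. In each coordinate, for $t\ge2$,
\[
h_t\omega_t=h_t-\sqrt{1-b_t}\,h_{t-1}\le\sqrt{b_t}\,(|g_t|+\nu).
\]
Hence $\omega_t[i]\le\sqrt{2a_t}\,(1+\norm{\bg_t}/\nu)$. Given the past and $\bx_t$, the second moment of $\norm{\bg_t}$ is at most $S^2$. Since $\nu\ge S$, Cauchy--Schwarz gives
\[
\sum_i\E\,\omega_\tau[i]\,\big|\bg_\tau[i]\br_{\tau-1}[i]\big|\le2S\,\E\big[\sqrt{2a_\tau}\norm{\br_{\tau-1}}\big]\le4S\sqrt a\,R .
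\]
Together with~\eqref{eq:RK} and~\eqref{eq:K}, this yields
\[
K\lesssim\frac\Delta{\eta T}+S\sqrt{\frac{aK}\nu}+\frac{aS^2}\nu,
\qquad\text{and so}\qquad
K\lesssim\frac\Delta{\eta T}+\frac{aS^2}\nu\le\frac{2\eps^2}\nu .
\]

We now bound the three terms of~\eqref{eq:conv}. We have $\E\max_i\bh_\tau[i]\le\nu+(\E\norm{\bv_\tau}_1)^{1/2}\le2\nu$, so $\E\norm{\bmm_\tau}\le\sqrt{2\nu K}\lesssim\eps$. Since $\sum_s\pi_{t,s}^2\le a_t$, orthogonality of martingale differences gives $\E\norm{\bxi_\tau}\le\sigma\sqrt{2a}\lesssim\eps$. Finally, $\lambda\eta^2R^2/a^2\le\nu K/\eps\lesssim\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:coord}}\label{app:coord}

Note that $aT\ge bT\ge\Lambda$, so $\E a_\tau\le2a$. In Steps 1--4 we fix a coordinate $i$, drop it from the notation, and write $S_i=\bS[i]$ and $R_i^2=\E r_\tau^2$.

\paragraph{Step 1: the denominator.}
We have $\sum_{k<t}\beta_2^{kp/2}\le\sum_{k<t}\beta_2^{\lfloor k/2\rfloor}\le2/b_t$. The map $z\mapsto z^{p/2}$ is subadditive, so $\E v_t^{p/2}\le2b_t^{p/2-1}(G_i+\sigma_i)^p$. Since $b_t\ge b$, it follows that
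\begin{equation}\label{eq:v}
\E\sqrt{v_t}\le2S_i .
\end{equation}

\paragraph{Step 2: the squared gradients.}
Observe that
\[
b_tg_t^2\le v_t-(1-b_t)^2v_{t-1}\le2h_t\big(\sqrt{v_t}-(1-b_t)\sqrt{v_{t-1}}\big).
\]
Divide by $b_th_t$ and sum, using $(1-b_t)/b_t=\beta_2/b_{t-1}$. For every $n$, this gives
\[
\sum_{t\le n}\frac{g_t^2}{h_t}\le2\Big(\frac{\sqrt{v_n}}{b_n}+\sum_{t<n}\frac{b}{b_t}\sqrt{v_t}\Big).
\]
The coefficients in parentheses sum to $n$, so the expectation is at most $4S_in$ by~\eqref{eq:v}. As $a_t$ is nonincreasing, summation by parts gives
\begin{equation}\label{eq:squares}
\E\,[a_\tau g_\tau^2/h_\tau]\le4S_i\,\E a_\tau\le8aS_i .
\end{equation}

\paragraph{Step 3: changes in the denominator.}
For $t\ge2$,
\[
\omega_t\le-\log(1-\omega_t)=\log\frac{h_t}{h_{t-1}}+\frac12\log\frac{b_{t-1}}{\beta_2b_t}.
\]
The right side telescopes. Using $h_1\ge\nu$, $b_T\ge1/T$, $\log(1/\beta_2)\le2b$, Jensen's inequality and~\eqref{eq:v}, we get
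\begin{equation}\label{eq:omega}
\sum_{t\le T}\E\omega_t\le1+\log(1+2S_i/\nu)+\tfrac12\log T+bT\le\Lambda+bT\le2bT .
\end{equation}
Now apply H\"older's inequality with exponents $p$ and $q=p/(p-1)$. We have $\omega_t^q\le\omega_t$, and $r_{t-1}$ is determined before $g_t$ is drawn. Therefore
\begin{equation}\label{eq:cross}
\E\,\omega_\tau|g_\tau r_{\tau-1}|\le(\E\omega_\tau)^{1/q}\big(\E|g_\tau r_{\tau-1}|^p\big)^{1/p}\le(2b)^{1/q}(G_i+\sigma_i)R_i\le2\sqrt b\,S_iR_i .
\end{equation}

\paragraph{Step 4: the bound $R_i^2\le8$.}
Jensen's inequality gives $r_t^2\le a_t\sum_s\beta_1^{t-s}g_s^2/h_t^2$. Also, $\beta_1\le\beta_2$ implies $a_t/b_t\le a/b$. If $b>a/2$, then replacing $\beta_1$ by $\beta_2$ in the sum gives $r_t^2\le a_t/b_t\le2$.

Suppose instead that $b\le a/2$. From $h_t^2\ge(1-b_t)h_{t-1}^2$ we obtain $h_t^2/b_t\ge\beta_2^{t-s}h_s^2/b_s$. Moreover,
\[
h_s\omega_s\ge\sqrt{v_s}-\sqrt{(1-b_s)v_{s-1}}\ge\frac{b_sg_s^2}{2h_s}.
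\]
Combining these facts,
\[
r_t^2\le\frac{a_t}{b_t}\sum_{s\le t}\Big(\frac{\beta_1}{\beta_2}\Big)^{t-s}\frac{b_sg_s^2}{h_s^2}\le\frac{2a}b\sum_{s\le t}\Big(\frac{\beta_1}{\beta_2}\Big)^{t-s}\omega_s .
\]
Since $\sum_{k\ge0}(\beta_1/\beta_2)^k=\beta_2/(a-b)\le2/a$, we conclude from~\eqref{eq:omega} that $R_i^2\le(4/b)\,\E\omega_\tau\le8$.

\paragraph{Step 5: combining the coordinates.}
Substituting~\eqref{eq:squares} and~\eqref{eq:cross} into~\eqref{eq:K} gives
\[
K\lesssim\frac\Delta{\eta T}+aS+\sqrt b\sum_iS_iR_i .
\]
By~\eqref{eq:RK} and Step 4, $\sum_iS_iR_i\le\min\{\norm{\bS}\sqrt{K/\nu},\,3S\}$. Solving for $K$ gives $K\lesssim\overline K$, and hence $R^2\lesssim\min\{\overline K/\nu,d\}$. By Cauchy--Schwarz and~\eqref{eq:v},
\[
\E\norm{\bmm_\tau}_1\le\sqrt{K\,\E\norm{\bh_\tau}_1}\le\sqrt{(2S+d\nu)K}.
\]

For the noise term we use the von Bahr--Esseen inequality~\cite{vbe}: real martingale differences $D_s$ satisfy $\E|\sum_sD_s|^p\le2\sum_s\E|D_s|^p$ for $1\le p\le2$. As $\sum_s\pi_{t,s}^p\le a_t^{p-1}$, it gives $\E|\bxi_t[i]|\le2\sigma_ia_t^{1-1/p}$. By concavity and $b\le a$,
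\[
\E\norm{\bxi_\tau}_1\lesssim a^{1-1/p}\norm{\bsigma}_1\le\sqrt a\,S\le\sqrt{S\overline K}.
\]
Inserting these three estimates into~\eqref{eq:conv} completes the proof. \qed

\section{Proof of the lower bounds}\label{app:lower}

Let $\chi$ be the $C^1$ function with $\chi(0)=0$ and $\chi'(u)=\min\{1,(u+\frac32)_+\}$. Then $\chi(u)=u$ for $u\ge-\frac12$, $0\le\chi'\le1$, and $\chi\ge-1$. In any coordinate on which $F$ does not depend, the oracle returns zero. We write $\norm{\cdot}_{L^j}$ for moment norms.

We will use two elementary facts. First, $\sum_s\pi_{t,s}\,s\ge(t+1)/2$, because $\pi_{t,s}$ is nondecreasing in $s$. Second, if $\E U>0$, then Cauchy--Schwarz gives
\begin{equation}\label{eq:pz}
\P(U>0)\ge(\E U)^2/\E U^2 .
\end{equation}
We also need two lemmas.

\begin{lemma}\label{lem:cert}
Let $\norm{\bu}_\infty\le1$, $\gamma>0$ and $\Gamma\ge0$. Suppose that $\inp{\nabla F}{\bu}\ge\gamma$ on the ball of radius $\delta$ around $\bx$, and that $\inp{\nabla F}{\bu}\ge-\Gamma$ everywhere. Then $\norm{\nabla F(\bx)}_1^{[1]}\ge\gamma\min\{1,\delta^2/(\gamma+\Gamma)\}$.
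\end{lemma}

\begin{proof}
If $\by$ lies outside the ball with probability $z$, then the expression in the infimum is at least $(\gamma-(\gamma+\Gamma)z)_++\delta^2z$. Over $z\ge0$, this is minimized at $z=0$ or at $z=\gamma/(\gamma+\Gamma)$.
\end{proof}

\begin{lemma}\label{lem:sign}
Suppose that coordinate $i$ of the oracle takes values in $\{\pm1\}$ and that $|\partial_iF|\le\Gamma$. Then $\bh_t[i]=1+\nu$, and
\[
\norm{\bmm_t[i]}_{L^3}\lesssim\Gamma+\sqrt{a_t},\qquad\norm{\barx_t[i]-\bx_1[i]}_{L^2}\lesssim\eta\,(\Gamma t+\sqrt t).
\]
\end{lemma}

\begin{proof}
We have $v_t=1$. The bound on $m_t$ follows from the Azuma--Hoeffding inequality and $\sum_s\pi_{t,s}^2\le a_t$. For the displacement, write
\[
\sum_{l\le n}\alpha_lm_l=\sum_{l\le n}(\alpha_l-1)m_l+\sum_{s\le n}c_sg_s,\qquad c_s=\sum_{l=s}^n\pi_{l,s}.
\]
The first sum on the right is a martingale with $L^2$ norm at most $\sqrt n$. We have $\sum_sc_s=n$, and $c_s\le2+\log(n/s)$ by~\eqref{eq:weights}, so $\sum_sc_s^2\lesssim n$. Splitting $g_s$ into its conditional mean and a martingale difference bounds the second sum by $O(\Gamma n+\sqrt n)$ in $L^2$. This proves the bound for the iterates, and the triangle inequality transfers it to their EMA.
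\end{proof}

\subsection{A shallow slope (Lemma~\ref{lem:hard}(I))}

Let $\gamma=\iota\min\{1,(\eta T)^{-1/2}\}$ for a small absolute constant $\iota$. Take $F(\bx)=\chi(\gamma\bx[1])$ and $\bx_1=\mathbf 0$, and let $\bg[1]\in\{\pm1\}$ have mean $\partial_1F$. By Lemma~\ref{lem:sign} and $\eta\le1$,
\[
\norm{\gamma\barx_t[1]}_{L^2}\lesssim\eta\gamma^2T+\eta\gamma\sqrt T\le2\iota .
\]
For small $\iota$, we thus have $\gamma\barx_t[1]\ge-\frac14$ with probability at least $\frac12$. On this event, Lemma~\ref{lem:cert} with $\bu=(1,0,0)$, $\delta=1$ and $\Gamma=0$ shows that the error at $\barx_t$ is at least $\gamma$. \qed

\subsection{A ratchet (Lemma~\ref{lem:hard}(II))}

\paragraph{The instance.}
Let $\iota\le\frac14$ be a small absolute constant. Set $w=\iota\sqrt a$, $\gamma=\iota w$ and $L=\eta/((1+\nu)w)$. Define
\[
X=\frac{\bx[1]+\bx[2]}{2L},\qquad D(X)=\frac12+\frac{\cos X}4,\qquad\phi(X)=\frac{\sin X}2+\frac{\sin2X}{16},
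\]
so that $\phi'=D\cos X-\frac18$. The loss is
\[
F(\bx)=\frac{2Lw}{1+\beta_1}\,\phi(X)+\gamma\,\chi(\bx[1]).
\]
Choose $\bx_1$ so that $\bx_1[1]=0$ and $X_1$ minimizes $\phi$. Then $\Delta\le\gamma$ and $|\partial_iF|\le w\le\frac14$. For $e_1,e_2\in\{\pm1\}$, the oracle returns $(e_1,e_2,0)$ with probability
\[
\tfrac14\big(1+e_1\partial_1F+e_2\partial_2F+\tfrac12e_1e_2\cos X\big).
\]
This is a probability distribution with mean $\nabla F$.

The variable $(\bg_t[1]+\bg_t[2])/2$ has conditional second moment $D(X_t)$ and conditional mean
\[
f_t=\frac w{1+\beta_1}\phi'(X_t)+\frac\gamma2\chi'(\bx_t[1]),\qquad|f_t|\le w .
\]
Let $\mu_t=(\bmm_t[1]+\bmm_t[2])/2$. By Lemma~\ref{lem:sign}, $X_{t+1}=X_t-\alpha_tw\mu_t$ and $\norm{\mu_t}_{L^3}\lesssim\sqrt{a_t}$.

\paragraph{The drift of $X_t$.}
The constants in $O(\cdot)$ in this paragraph do not depend on $\iota$. Let
\[
V(X)=\int_0^Xe^{\sin u}\,\mathrm du,\qquad A_t=\E[V'(X_{t+1})\mu_t],\qquad B_t=\E[V''(X_{t+1})\mu_t^2].
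\]
Then $|A_t|\lesssim\sqrt{a_t}$ and $|B_t|\lesssim a_t$. Applying~\eqref{eq:exp} to $V$, $V'$ and $V''$ gives
\begin{gather}
\E V(X_{t+1})-\E V(X_t)=-wA_t,\label{eq:V}\\
A_t=\E[V'(X_t)\mu_t]-wB_t,\qquad B_t=\E[V''(X_t)\mu_t^2]+O(wa_t^{3/2}).\notag
\end{gather}
Let $t_0=\lceil1/a\rceil$. For $t\ge t_0$ we have $a_t\le2a$ and $a_t-a\le2a\beta_1^t$. Substituting the recursion for $\mu_t$, we obtain for $t>t_0$
\begin{align*}
A_t&=\beta_1A_{t-1}+a\,\E[V'(X_t)f_t]-wB_t+O(a^{3/2}\beta_1^t),\\
B_t&=\beta_1^2B_{t-1}+a^2\,\E[V''(X_t)D(X_t)]+O(wa^{3/2}+a^2\beta_1^t).
\end{align*}
In the second line, the cross term of $\mu_t^2$ contributes $O(aw\,\E|\mu_{t-1}|)=O(wa^{3/2})$. Summing over $t_0<t\le n$ gives
\begin{align*}
a\sum A_t&=a\sum\E[V'(X_t)f_t]-w\sum B_t+O(\sqrt a),\\
a(1+\beta_1)\sum B_t&=a^2\sum\E[V''(X_t)D(X_t)]+O(a+nwa^{3/2}).
\end{align*}
Eliminating $\sum B_t$ and recalling that $w=\iota\sqrt a$, we find
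\[
-w\sum A_t=\sum\E\Big[\frac{w^2}{1+\beta_1}V''(X_t)D(X_t)-wV'(X_t)f_t\Big]+O(1+\iota nw^2).
\]
Since $V''=V'\cos X$, the expression in brackets equals
\[
wV'(X_t)\Big(\frac{w}{8(1+\beta_1)}-\frac\gamma2\chi'(\bx_t[1])\Big),
\]
which is at least $w^2/100$ for small $\iota$. The first $t_0$ terms of~\eqref{eq:V} contribute $O(w\sum_{t\le t_0}\sqrt{a_t})=O(1)$, and $w^2t_0=O(1)$. For small $\iota$ and all $t$, we conclude that
\[
\E V(X_t)-V(X_1)\ge w^2t/200-O(1).
\]
By periodicity, $V(X)=IX+O(1)$ for a constant $I\in[1/e,e]$. Hence $\E X_t-X_1\ge w^2t/600-O(1)$.

\paragraph{The EMA stays on the slope.}
Let $Y_t=\bx_t[1]/L=X_t+(\bx_t[1]-\bx_t[2])/(2L)$, so that $Y_1=0$. Because $\E(\bmm_t[1]-\bmm_t[2])\le\gamma$, for small $\iota$ we have
\[
\E Y_t\ge\E X_t-X_1-w\gamma t/2\ge w^2t/1000-O(1).
\]
The EMA therefore satisfies $\E\overline Y_t\ge w^2t/2000-O(1)$. Lemma~\ref{lem:sign} gives $\|\overline Y_t\|_{L^2}\lesssim w^2t+w\sqrt t$.

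If $t\ge T/2$ and $aT\ge C$ for a large $C$, then $w^2t$ is large, and~\eqref{eq:pz} yields $\P(\barx_t[1]>0)\gtrsim1$. On this event, apply Lemma~\ref{lem:cert} with $\bu=(1,-1,0)$, $\delta=\frac12$ and $\Gamma=0$. The error at $\barx_t$ is at least $\gamma=\iota^2\sqrt a$. \qed

\subsection{A helix (Lemma~\ref{lem:hard}(III))}

\paragraph{The instance.}
Fix $c=10^{-8}$ and $k=900/c^2$. The constants in $O(\cdot)$ may depend on $c$ and $k$, but not on $\iota$ or $W$. We choose the absolute constant $\iota$ small enough, and then take $W$ large enough. Let
\[
L=\iota\min\Big\{1,\ \eta W,\ W\sqrt{\eta/(\nu T)}\Big\},\qquad\mu=\frac{\nu L}{\eta W},\qquad J=\frac{4T}W .
\]
Then $\mu\le\iota\nu\le\iota$ and $\mu LT/W\le\iota^2$.

Write $\bx=L(\theta,\iota\zeta)$ with $\theta\in\R$ and $\zeta\in\mathbb C\cong\R^2$, and let $Z=\zeta-e^{\ii\theta}$. Inner products below are those of $\R^2$. Fix two smooth functions:
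\begin{itemize}
\item a nondecreasing $\psi$ that equals the identity on $[0,c^2]$ and is constant on $[4c^2,\infty)$;
\item a function $B$, supported in $\{|\zeta|<1-2c\}$, that equals $\operatorname{Re}\zeta$ on $\{|\zeta|\le1-4c\}$.
\end{itemize}
The loss is
\[
F(\bx)=\mu L\Big[\chi(J-\theta)+\frac{k\iota^2}2\psi(|Z|^2)\Big]+\iota^2L\,B(\zeta).
\]
We start at $\theta=0$, $\zeta=1$ and use exact gradients. We have $|\partial_iF|=O(\iota)$ and $\Delta=O(\iota^2)$, so the instance is admissible.

In the tube $\mathcal T=\{|Z|\le c,\ \theta\le J\}$, the gradient is $\mu\,(-1+O(\iota^2),\ k\iota Z)$. Let $\varrho$ be the first time at which $\bx_t\notin\mathcal T$. We show that $\varrho>T$ with probability at least $\frac12$, and then locate the EMA.

\paragraph{The dynamics in the tube.}
For all $t\le T$, define
\[
N_t=k\sum_s\pi_{t,s}Z_s,\qquad P_t=N_t+\ii e^{\ii\theta_t},\qquad u_t=\frac1{a_tW}.
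\]
By~\eqref{eq:weights}, $a_t\ge1/W$, so $0<u_t\le1$. Also $u_{t+1}-u_t=\beta_1^t/W$.

Let $t<\min\{\varrho,T\}$. Then $|Z_t|\le1$ and $|P_t|\le k+1$. All gradient entries seen so far are at most $2\mu\le2\iota\nu$ in absolute value, so $\bh_t[i]=\nu(1+O(\iota))$. Since $\eta\mu/(\nu L)=1/W$, the update reads
\begin{equation}\label{eq:theta}
\theta_{t+1}-\theta_t=\frac{\alpha_t}W\big(1+O(\iota)\big),\qquad\zeta_{t+1}-\zeta_t=-\frac{\alpha_t}W\big(N_t+O(\iota)\big).
\end{equation}
We may assume that the factor $1+O(\iota)$ lies in $[0.9,1.1]$. It follows that
\begin{align*}
Z_{t+1}-Z_t&=-\frac{\alpha_t}W\big(P_t+O(\iota)\big)+O(\alpha_t^2/W^2),\\
P_{t+1}-P_t&=a_{t+1}\big(kZ_{t+1}-P_t+e_t\big),
\end{align*}
where $e_t=\ii e^{\ii\theta_t}+\ii(e^{\ii\theta_{t+1}}-e^{\ii\theta_t})/a_{t+1}$ satisfies $|e_t|\le1+2\alpha_t$.

\paragraph{A Lyapunov function.}
Let
\[
Q_t=k|Z_t|^2+u_t\big(|P_t|^2-\tfrac12\inp{Z_t}{P_t}\big).
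\]
Then $Q_1\le1$ and $\frac k2|Z_t|^2\le Q_t\le2(k|Z_t|^2+|P_t|^2)$. For $t<\min\{\varrho,T\}$, expand $Q_{t+1}$ using $Wu_{t+1}a_{t+1}=1$ and $1/W\le a_{t+1}$:
\begin{align*}
W(Q_{t+1}-Q_t)={}&-2k\alpha_t\inp{Z_t}{P_t}+\beta_1^t\big(|P_t|^2-\tfrac12\inp{Z_t}{P_t}\big)+\tfrac12\alpha_tu_{t+1}|P_t|^2\\
&+\inp{2P_t-\tfrac12Z_t}{kZ_t-P_t+e_t}+O\big((\iota+a_{t+1})(1+\alpha_t)^4\big).
\end{align*}
Let $\E_t$ denote expectation over $\alpha_t$. Under $\E_t$, the two terms $\pm2k\inp{Z_t}{P_t}$ cancel. Using $\E_t|e_t|\le3$ and $|Z_t|\le1$, we obtain for small $\iota$
\begin{equation}\label{eq:drift}
\begin{split}
W\,\E_t[Q_{t+1}-Q_t]&\le-\tfrac12|P_t|^2-\tfrac k2|Z_t|^2+\tfrac{13}2|P_t|+\tfrac32+O(\iota+a_{t+1})\\
&\le45-Q_t/8+O(a_{t+1}).
\end{split}
\end{equation}

\paragraph{The iterates remain in the tube.}
Consider the two martingale difference sequences
\[
\alpha_t-1\qquad\text{and}\qquad W(Q_{t+1}-\E_tQ_{t+1})\mathbf 1\{t<\varrho\},\qquad t<T .
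\]
Their terms have $L^{20}$ norm $O(1)$. By Burkholder's inequality, a sum over an interval of length at most $W$ has $L^{20}$ norm $O(\sqrt W)$. It therefore exceeds $W^{3/4}$ in absolute value with probability $O(W^{-5})$. There are at most $TW\le W^4$ such intervals. For large $W$, with probability at least $\frac12$, all these sums are at most $W^{3/4}$ in absolute value. We work on this event from now on. A sum over an interval of any length $n$ is then at most $W^{3/4}(1+2n/W)$ in absolute value.

Let $t\le\min\{\varrho,T\}$, and let $l\le t$ be the last time with $Q_l\le400$. If $n=t-l>0$, sum~\eqref{eq:drift} from $l$ to $t-1$. Since $Q_s>400$ for $l<s<t$ and $\sum_{s=l+1}^ta_s\le n/W+\log(eT)$,
\[
Q_t\le400+\frac1W\Big[45-5(n-1)+O\Big(\frac nW+\log(eT)\Big)+W^{3/4}\Big(1+\frac{2n}W\Big)\Big]\le401
\]
for large $W$. Thus $|Z_t|^2\le802/k<c^2$ in all cases. Moreover, \eqref{eq:theta} gives $\theta_t\le2T/W<J$. Hence $\bx_t\in\mathcal T$ for every $t\le\min\{\varrho,T\}$, which means that $\varrho>T$.

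\paragraph{The EMA leaves the tube.}
Fix $t\in[T/2,T]$, so that $t\ge W/2$. Consider the index sets
\[
I=\{s:0\le t-s\le W/100\},\qquad I'=\{s:W/10\le t-s\le W/5\}.
\]
On both sets, $\pi_{t,s}\ge(1-a(t-s))/W\ge1/(2W)$. Their total weights are therefore at least $1/200$ and $1/25$, respectively. For $s\in I$ and $s'\in I'$, \eqref{eq:theta} and the bound on the sums of $\alpha_t-1$ give $\theta_s-\theta_{s'}\in[\frac1{20},1]$. Consequently,
\[
1-\Big|\sum_s\pi_{t,s}e^{\ii\theta_s}\Big|^2=\sum_{s,s'}\pi_{t,s}\pi_{t,s'}\big(1-\cos(\theta_s-\theta_{s'})\big)\ge\frac{2(1-\cos\frac1{20})}{200\cdot25}\ge12c .
\]
So $|\sum_s\pi_{t,s}e^{\ii\theta_s}|\le1-6c$. Since $|Z_s|\le c$, the EMA satisfies $|\overline\zeta_t|\le1-5c$.

On the ball of radius $\delta=c\iota L$ around $\barx_t$, we thus have $|\zeta|\le1-4c$ and $|Z|\ge4c$. On this ball, $\partial_2F=\iota$. Lemma~\ref{lem:cert} with $\bu=(0,1,0)$, $\gamma=\iota$ and $\Gamma=O(\iota)$ shows that the error at $\barx_t$ is at least an absolute constant times $L^2$. \qed

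\subsection{Rare large gradients (Lemma~\ref{lem:hard}(IV))}

Let $n=\lceil3\log T/a\rceil$, $z=1/(10n)$, $\mu=\sqrt z/2$ and $\gamma=\sqrt\mu/4$. If $C$ is large, then $T$ is large and $zT\ge4$. In particular, $\mu\ge T^{-1/2}\ge\nu$.

Take $F(\bx)=\chi(\mu\bx[1]+\gamma\bx[2])$ and $\bx_1=\mathbf 0$. Let $\bg[2]\in\{\pm1\}$ have mean $\partial_2F$, and let
\[
\bg[1]=-\mu+\frac{\mu+\partial_1F}{z}\,H,\qquad H\sim\mathrm{Bernoulli}(z).
\]
This coordinate is unbiased, has variance at most $4\mu^2/z=1$, and is bounded by $2\mu/z\le\mu T$.

At any time $t$, with probability at least $0.9$, we have $H=0$ in each of the last $\min\{n,t\}$ queries. The older queries have total weight at most $\beta_1^n\le T^{-3}$ in both moments. On this event, for large $T$, $\bmm_t[1]\le-0.9\mu$ and $\sqrt{\bv_t[1]}\le1.1\mu$, so $\br_t[1]\le-\frac25$. Since $\beta_1=\beta_2$, Jensen's inequality gives $|\br_t[1]|\le1$ always. Hence $\E\br_t[1]\le-\frac14$. In the second coordinate, $\E\br_t[2]\le\gamma$.

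Let $t\ge T/2$ and $U=\mu\barx_t[1]+\gamma\barx_t[2]$. Then
\[
\E U\ge\eta\Big(\frac\mu4-\gamma^2\Big)\frac{t-1}2\gtrsim\eta\mu t .
\]
By Lemma~\ref{lem:sign} and $\mu t\ge1$,
\[
\norm U_{L^2}\lesssim\eta\mu t+\eta\gamma(\gamma t+\sqrt t)\lesssim\eta\mu t .
\]
Thus $\P(U>0)\gtrsim1$ by~\eqref{eq:pz}. On this event, Lemma~\ref{lem:cert} with $\bu=(0,1,0)$, $\delta=\frac12$ and $\Gamma=0$ shows that the error at $\barx_t$ is at least $\gamma\gtrsim(a/\log T)^{1/4}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

For $F(\bx)=\chi(\bx[1])$ and $\bx_1=\mathbf 0$, Lemma~\ref{lem:cert} shows that the error at $\barx_1$ is at least $\frac14$. Hence $\Err\ge1/(4T)$, and it suffices to consider large $T$. In each part below, we fix a small absolute constant $c_0$ and then take $T$ large. The implicit constants do not depend on $c_0$.

\paragraph{Arbitrary discount factors.}
Suppose that $\Err\le\eps:=c_0\min\{\nu^{-1/7}T^{-2/7},T^{-2/9}\}$. For large $T$, we have $\eps^2T\ge1$. Part (I) of Lemma~\ref{lem:hard} gives
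\begin{equation}\label{eq:eta}
\eta\gtrsim\frac1{\eps^2T},
\end{equation}
and this bound is trivial if $\eta>1$. By part (II), either $aT<C$ or $a\lesssim\eps^2$. In both cases, $W\gtrsim\eps^{-2}\ge T^{4/9}$. Part (III) therefore applies, and yields
\[
\eps\gtrsim\min\Big\{1,\ \frac1{\eps^8T^2},\ \frac1{\nu\eps^6T^2}\Big\}.
\]
It follows that $\eps\gtrsim\min\{T^{-2/9},\nu^{-1/7}T^{-2/7}\}$. This is a contradiction when $c_0$ is small.

\paragraph{Equal discount factors.}
Let $\beta_1=\beta_2$ and $\nu\le T^{-1/2}$, and suppose that $\Err\le\eps:=c_0(T\log T)^{-2/13}$. For large $T$, we have $\eps^4T\ge1$ and $\nu\le\eps^2$. The bound~\eqref{eq:eta} holds as before. By part (IV), either $aT<C\log T$ or $a\lesssim\eps^4\log T$. In both cases, $W\gtrsim\eps^{-4}/\log T\ge T^{1/2}$. Part (III) now yields
\[
\eps\gtrsim\min\Big\{1,\ \frac1{\eps^{12}(T\log T)^2},\ \frac1{\nu\eps^{10}(T\log T)^2}\Big\}=\min\{1,\ c_0^{-13}\eps\}.
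\]
This is again a contradiction when $c_0$ is small. \qed

\end{document}
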